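\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\PoA}{\mathrm{PoA}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bH}{\mathbf{H}}

\begin{document}

\title{The Optimal Price of Anarchy of Human-in-the-loop Learning on $N+1$ Parallel Paths Is $1+\frac{N}{3N+4}$ from a Warm Start and $N+O(1)$ in General}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A navigation platform learns road conditions from the drivers it guides, and these drivers remember what they have seen. For repeated routing on one deterministic path and $N$ independent two-state Markov paths with unit-slope congestion, Li and Duan state that the best informational mechanism has price of anarchy (PoA) $1+\frac{1}{4N+3}$. Working under their standing assumptions, with non-degenerate probabilities, we show that this value is unattainable for every $N\ge2$ and find what replaces it. Call the start \emph{warm} if the first slot's equilibrium puts a flow strictly between $0$ and $1$ on each stochastic path; for $N\ge2$ this includes every common prior. From a warm start the optimal PoA is exactly $1+\frac{N}{3N+4}$. We attain it with a scout-and-bonus recommendation (SBR) mechanism, under which no non-myopic user gains from any multi-slot deviation, at any discount factor. For arbitrary initial beliefs the optimal PoA lies between $N$ and $\max\{N+1,6\}$, and the upper bound holds for every mechanism that rational users obey.
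\end{abstract}

\section{Introduction}
Crowdsourced navigation depends on someone driving the roads that currently look bad. A commuter has little reason to do so, and a platform that charges no tolls can motivate such trips only through the information it releases.

The literature on incentivized exploration hides rare exploratory recommendations among many useful ones \cite{kremer,che,mansour}, and \cite{char} brings this approach to congestion games. These works deal with short-lived or myopic users. Meigs \emph{et al.} \cite{meigs} treat finitely many forward-looking drivers on two roads, and reward experimenters by limiting what the others learn.

Li and Duan \cite{source} introduced the model of human-in-the-loop learning (HILL) studied here, with a continuum of non-myopic users and $N$ Markov paths. Their main theorem states that the user-differential probabilistic recommendation (UPR) mechanism is interim individually rational (IIR) and has the best possible PoA, $1+\frac1{4N+3}$. Two difficulties remain after their analysis.
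\begin{itemize}
\item The first is \emph{to identify the worst case}. In their extremal instance all stochastic paths are good. Other states, and unequal initial beliefs, turn out to be more costly.
\item The second is \emph{to make exploration exactly optimal for a long-lived user}. Their incentive argument compares costs in one slot as the exploration probability tends to zero. But the used paths are tied at equilibrium, so any positive risk of being sent to explore can reverse the comparison. A deviation also changes what the user knows later.
\end{itemize}

Later work on competitive bandits \cite{cmab} and on queues \cite{queue} uses side payments in different models. We know of no later bound for the model of \cite{source}. Our contributions are as follows.
\begin{itemize}
\item \emph{The exact optimal PoA from a warm start:} When the first slot's equilibrium flow on each stochastic path lies in $(0,1)$, the optimal PoA is $1+\frac N{3N+4}$ (Theorem~\ref{thm:warm}). This equals the constant of \cite{source} at $N=1$ and refutes \cite[Theorem~1]{source} for all $N\ge2$. As paths are added it rises to $4/3$ instead of falling to $1$.
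\item \emph{An optimal mechanism with exact incentives:} From a warm start, the SBR mechanism attains this PoA and observes every stochastic path in every slot. No deviation, of any length, benefits a user.
\item \emph{Arbitrary initial beliefs:} Without a warm start the optimal PoA is between $N$ and $\max\{N+1,6\}$ (Theorem~\ref{thm:all}). For $N\ge5$ it is thus determined to within $1$.
\end{itemize}
SBR borrows hidden exploration from \cite{kremer,mansour} and history-dependent recommendations from \cite{source}. The use of future information as a reward appears in \cite{meigs,ball}. What we add is a reward that has vanishing social cost, yet exceeds the gain from every deviation even though flows are public.

Section~\ref{sec:model} gives the model and Section~\ref{sec:bench} the benchmarks. Section~\ref{sec:all} treats arbitrary beliefs, Section~\ref{sec:warm} presents SBR, and Section~\ref{sec:end} concludes. All proofs are in the appendices.

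\section{System Model}\label{sec:model}
\subsection{Repeated Routing Game Model}
In each slot $t=0,1,\dots$, the same unit mass of users chooses among $m=N+1$ parallel paths. A user on path $i$ pays $c_i(t)+f_i(t)$, where $f_i(t)$ is the flow there, and discounts by $\rho\in(0,1)$.

Path $0$ has fixed internal cost $c_0$. Path $i\ge1$ has a state $s_i(t)\in\{L,H\}$ and internal cost $c_L$ or $c_H$ accordingly, with $0\le c_L<c_H$. The states are independent Markov chains with switching probabilities $a=q_{LH}$ and $b=q_{HL}$ in $(0,\frac12)$. The initial beliefs are $x_i(0)=\Pr(s_i(0)=H)\in(0,1)$. Put
\[
\mu_L=(1-a)c_L+ac_H,\qquad \mu_H=bc_L+(1-b)c_H .
\]
An \emph{instance} is a choice of all these parameters, including $\rho$, that meets the standing assumptions of \cite[Section~IV]{source}:
\begin{equation}\label{eq:standing}
\mu_L<c_0<\mu_H,\qquad \E[c_i(0)]<c_0+1\quad(i\ge1).
\end{equation}

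\subsection{HILL and Informational Mechanisms}
Each user sees all past flows and the state of the path it has just traveled. The platform sees each user's path and the state found there. It commits to a \emph{mechanism}, which in each slot makes public announcements and privately recommends paths. As usual, randomizing over the continuum produces exact fractions.

\begin{definition}[Incentives]
Consider a user who has followed all recommendations so far, while all others follow theirs. A mechanism is \emph{obedient} if such a user always minimizes its conditional expected discounted cost by following forever. It is \emph{$\varepsilon$-IIR} if such a user can never lower its expected cost in the current slot by more than $\varepsilon$. It is \emph{anonymous} if no single user's conduct affects the flows or the other users' messages.
\end{definition}

These requirements also apply after messages of probability zero, such as being the one user drawn from the continuum. No message can convey what the platform does not know. The comparison made in \cite[Appendix~I]{source} is $\varepsilon$-IIR with $\varepsilon\to0$. Our lower bounds cover both that notion and obedience.

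Let $C$ be the expected discounted social cost when all users follow. Let $C^*$ be its infimum over all mechanisms, with incentives ignored. For a class $\mathcal I$ of instances with $N$ stochastic paths, the optimal PoA is
\[
\PoA^*(\mathcal I)=\sup_{\mathcal I}\ \inf_{\text{obedient mechanisms}}\ C/C^* .
\]

\section{Formulations and Analysis for Equilibrium and Social Optimum}\label{sec:bench}
Fix a vector $\mu=(\mu_0,\dots,\mu_N)$ of positive expected internal costs. Its Wardrop flow $w(\mu)$ and level $\lambda(\mu)$ are given by
\[
w_i=(\lambda-\mu_i)^+,\qquad \textstyle\sum_i w_i=1 .
\]
The level is the cost of every user at this flow. It is nondecreasing in $\mu$ and is at least $\min_i\mu_i+1/m$. Let $\opt(\mu)$ be the minimum of $\sum_if_i(\mu_i+f_i)$ over unit flows.

\begin{lemma}\label{lem:static}
(i) Every unit flow $f$ has $\min_i(\mu_i+f_i)\le\lambda(\mu)$.

(ii) $\opt(\mu)\ge\min_i\mu_i+1/m$.

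(iii) If at least $k$ entries of $\mu$ equal its minimum, where $1\le k\le N$, then $\lambda(\mu)<\frac{4m}{3m+k}\opt(\mu)$.
\end{lemma}

Appendix~\ref{app:bench} proves this by refining the standard argument for the $4/3$ bound \cite{rt,css}. Taking $k=N$ gives the constant $1+\frac1{4N+3}$ of \cite{source}. The worst case is $k=1$.

The \emph{forecast} $\mu(t)$ has entries $\mu_i(0)=\E[c_i(0)]$ and, for $t\ge1$, $\mu_i(t)=\E[c_i(t)\mid s(t-1)]$. Define
\[
W=\sum_{t\ge0}\rho^t\,\E[\lambda(\mu(t))],
\]
the cost of selfish routing if every past state were known to everyone for free.

\begin{lemma}\label{lem:opt}
We have $C^*=\sum_{t\ge0}\rho^t\,\E[\opt(\mu(t))]$ and $W<\big(1+\frac N{3N+4}\big)C^*$.
\end{lemma}

This is also proved in Appendix~\ref{app:bench}. We will approach $W$ under the following condition.

\begin{definition}[Warm start]
An instance has a \emph{warm start} if $0<w_i(\mu(0))<1$ for every $i\ge1$.
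\end{definition}

For $N\ge2$, equal initial beliefs give a warm start: the flows $w_1,\dots,w_N$ are then equal, and \eqref{eq:standing} excludes $w_0=1$. For $N=1$ the condition reads $|\E[c_1(0)]-c_0|<1$.

\section{PoA Analysis under Arbitrary Initial Beliefs}\label{sec:all}
\subsection{Efficiency Limit of Informational Mechanisms}
\begin{proposition}\label{prop:N}
For all $\rho\in(0,1)$ and $\delta>0$, there is an instance with discount factor $\rho$ on which every obedient mechanism, and every $\frac12$-IIR mechanism, has
\[
\frac C{C^*}\ge\frac N{\rho+N(1-\rho)}-\delta .
\]
\end{proposition}

See Appendix~\ref{app:N} for the proof. All users begin on one very reliable path. They then know all that the platform knows and cannot be moved, although the other stochastic paths are probably good and empty.

\subsection{A Guarantee for Every Obedient Mechanism}
\begin{proposition}\label{prop:upper}
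On every instance, every obedient mechanism has $C\le\max\{N+1,6\}\,C^*$.
\end{proposition}

The proof in Appendix~\ref{app:upper} exhibits a strategy that ignores the platform. It keeps a path while that path is good and otherwise searches slowly, balancing waiting against trying as in rent-or-buy problems \cite{karlin}.

\begin{remark}
The proof uses only that no user prefers this strategy. It therefore applies to every equilibrium under information sharing or hiding. For fixed $N$, the unbounded losses reported in \cite[Section~IV]{source} cannot arise on our instances when users minimize their discounted costs.
\end{remark}

\begin{proposition}\label{prop:exist}
Every instance has an obedient mechanism.
\end{proposition}

The construction is in Appendix~\ref{app:exist}. As in \cite[Lemma~1]{source}, it lets a single user's report inform everyone, so it need not be anonymous. Combining the three propositions and letting $\rho\to1$ gives our first theorem.

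\begin{theorem}\label{thm:all}
Over all instances with $N$ stochastic paths,
\[
N\le\PoA^*\le\max\{N+1,6\}.
\]
\end{theorem}

\section{Design and Analysis of the Scout-and-Bonus Mechanism}\label{sec:warm}
We first bound what any mechanism can do from a warm start.

\begin{proposition}\label{prop:warm}
For all $\rho\in(0,1)$ and $\delta\in(0,\frac14)$, there is a warm-start instance, with discount factor $\rho$ and equal stationary initial beliefs, on which every $\varepsilon$-IIR mechanism has
\begin{equation}\label{eq:lb}
\frac C{C^*}\ge\frac{1-N\delta-\sqrt{m\delta+\varepsilon}}{\delta+\frac{3N+4}{4N+4}} .
\end{equation}
The bound also holds with $\varepsilon=0$ for anonymous obedient mechanisms, and with $\varepsilon=\frac{2\rho}{1-\rho}$ for all obedient ones.
\end{proposition}

Appendix~\ref{app:warm} has the proof. The stochastic paths are almost always bad, so users crowd path $0$, while the optimum uses bad paths to relieve it. The proof in \cite[Appendix~I]{source} misses this case when it asserts that UPR never puts less than the optimal flow on a stochastic path. For $N=2$, the bound tends to $6/5$, whereas \cite{source} claims $12/11$.

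We now build a matching mechanism. For $t\ge1$, call $s(t-1)$ the \emph{input} of slot $t$. Write $\mu^s$ for the forecast at input $s$, and $M(s)$ for the set of paths with the smallest forecast. Thus $M(s)$ consists of the paths in state $L$, or is $\{0\}$ if there are none. Let $\bL$ be the all-$L$ input and $\bH^i$ the input in which only path $i$ is in state $H$. Put
\[
\lambda^\circ=\lambda(\mu^{\bH^i}),\qquad \kappa=\mu_H-\lambda^\circ,\qquad B=c_H+1 .
\]
These do not depend on $i$. The \emph{regret} of path $k$ in slot $t$ is
\[
r_t(k)=\mu_k(t)+f_k(t)-\min_j\big(\mu_j(t)+f_j(t)\big)\in[0,B].
\]
Under an anonymous mechanism, a user minimizes its expected discounted cost exactly when it minimizes its expected discounted regret.

SBR first routes a small group of mass $\sigma$ by a flow $z$. It routes all other users by a flow $g$ of mass $1-\sigma$, in one of two ways.
\begin{itemize}
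\item In a \emph{regular slot}, $g_k=(\lambda'-\mu^s_k-z_k)^+$, where $\lambda'$ is fixed by the mass of $g$. These users have zero regret.
\item In a \emph{bonus slot for path $i$}, the input $s$ will be $\bL$ with probability $b$ and $\bH^i$ otherwise. The group's flow $z^s$ may depend on $s$, but $g$ may not. We choose $g$ to minimize the expected Beckmann potential \cite{beckmann}
\[
\Phi(g,z)=\E\sum_k\Big[\mu^s_k(g_k+z_k^s)+\tfrac12(g_k+z^s_k)^2\Big].
\]
By the first-order conditions, $g$ uses only paths of least expected regret.
\end{itemize}

\begin{lemma}\label{lem:bonus}
Let $\kappa\ge0$. There is $\beta>0$, depending only on the instance, such that the following hold in a bonus slot for path $i$, for all small $\sigma$ and uniformly in $z$.

(i) Every path has expected regret at least $\beta$.

(ii) The regret of path $i$ at input $\bL$, and that of each path in $M(\bH^i)$ at input $\bH^i$, tend to $0$ as $\sigma\to0$.

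(iii) If $\kappa=0$, every stochastic path has positive flow.
\end{lemma}

By this lemma, proved in Appendix~\ref{app:bonus}, knowing the input of a bonus slot is worth a fixed amount however small the group is. SBR pays its explorers with this information.

\begin{definition}[SBR mechanism]\label{def:sbr}
If $\kappa<0$, the platform draws all recommendations from $w(\mu(t))$ in every slot. If $\kappa\ge0$, it does so in slot $0$. In each slot $t\ge1$ it then takes the following steps, with parameters $\sigma,\eta\in(0,\frac12)$.

\emph{Step 1: Slot type.} If slot $t-1\ge1$ was regular with input $\bH^i$ and $s(t-1)\in\{\bL,\bH^i\}$, then with probability $\eta$ it announces a bonus slot for path $i$. In all other cases it announces a regular slot.

\emph{Step 2: The small group.}
\begin{itemize}
\item If $\kappa>0$, the group is a fixed set of \emph{scouts}. Let $G(s)=M(s)$, except that $G(\bL)=\{i\}$ in a bonus slot for $i$. An input is \emph{possible} for a scout if it agrees with the state that the scout saw in slot $t-1$ and, in a bonus slot for $i$, lies in $\{\bL,\bH^i\}$. With probability $1-\sigma$, the scout is sent to a uniformly random path in $G(s(t-1))$. With probability $\sigma$ it \emph{probes}: it is sent to a uniformly random path in the union of $G(s)$ over its possible inputs. It is told only the path. A scout that ever disobeys receives no further private messages.
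\item If $\kappa=0$, a regular slot with input $\bH^i$ sends a random group of mass $\sigma$ to path $i$. Other regular slots have no group and use $w(\mu(t))$. In a bonus slot for $i$, the group consists of those who have just traveled path $i$, and $(g,z)$ minimizes $\Phi$ jointly.
\end{itemize}

\emph{Step 3: The other users.} Their recommendations are drawn in proportion to $g$.

\emph{Step 4: Delayed disclosure.} After the trips of slot $t$, it publishes $s(t-1)$.
\end{definition}

Like UPR, the mechanism needs only private recommendations and knowledge of each user's path. A scout cannot tell a probe from useful advice, so obeying costs it very little. Disobeying forfeits the advice in all later bonus slots.

\begin{theorem}\label{thm:warm}
For every warm-start instance and every $\varepsilon>0$, there are $\sigma,\eta$ for which SBR is obedient, anonymous and $\varepsilon$-IIR, keeps positive flow on every stochastic path in every slot, and has $C\le W+\varepsilon$. Over warm-start instances with $N$ stochastic paths,
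\[
\PoA^*=1+\frac N{3N+4},
\]
and SBR attains this value. If only anonymous mechanisms are allowed, the same value is optimal for each fixed $\rho\in(0,1)$.
\end{theorem}

The proof is in Appendix~\ref{app:main}.

\section{Conclusions}\label{sec:end}
In the HILL model of Li and Duan, the power of information design depends on how the system starts. From a warm start, exact incentives to keep learning come at an arbitrarily small cost, and the optimal PoA is $1+\frac N{3N+4}$. With arbitrary initial beliefs, the best and the worst obedient mechanisms both have PoA $N+O(1)$. We leave open the exact value in that case, and whether an anonymous obedient mechanism always exists there.

\appendices

\section{Proofs of Lemmas \ref{lem:static} and \ref{lem:opt}}\label{app:bench}
For Lemma~\ref{lem:static}(i), some path with $w_i>0$ has $f_i\le w_i$, since both flows have unit mass. Part (ii) follows from $\sum_if_i^2\ge1/m$.

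For (iii), let $v=\max_iw_i=\lambda-\min_i\mu_i$. Then $v<\lambda$, $kv\le1$ and $\|w\|^2\le v$. Since $\mu_i\ge\lambda-w_i$,
\[
\sum_if_i(\mu_i+f_i)\ge\lambda+\|f-w/2\|^2-\|w\|^2/4 .
\]
The entries of $f-w/2$ sum to $\frac12$, so its squared norm is at least $\frac1{4m}\ge\frac{kv}{4m}$. Hence
\[
\opt(\mu)\ge\lambda-v\,\frac{m-k}{4m}>\lambda\,\frac{3m+k}{4m}.
\]

For Lemma~\ref{lem:opt}, the flow $f(t)$ is chosen before $s(t)$ is observed. By the Markov property, the expected cost of slot $t$ is $\E\sum_if_i(t)(\mu_i(t)+f_i(t))\ge\E[\opt(\mu(t))]$. Conversely, mixing the minimizing flow with a small share of the uniform flow observes every path in every slot, and approaches this bound as the share vanishes. The inequality for $W$ is Lemma~\ref{lem:static}(iii) with $k=1$. \qed

\section{Proof of Proposition \ref{prop:N}}\label{app:N}
Let $K=2/(1-\rho)$ and let $D$ be large. Take
\begin{gather*}
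c_L=0,\quad c_H=D,\quad c_0=K,\quad a=x_1(0)=D^{-2},\\
b=a(D/K-1),\qquad x_i(0)=K/D\quad(i\ge2).
\end{gather*}
This is an instance for large $D$. The stationary probability of $H$ is $K/D$, so an unobserved path $i\ge2$ always has expected internal cost $K$.

We claim that all users take path $1$ in slot $t$ if it was in state $L$ in all earlier slots. By induction, every user knows this history and no other path has been observed. Any other path costs at least $K$ in expectation in this slot alone. Staying on path $1$ forever costs at most
\[
\sum_{n\ge0}\rho^n\big(1+(n+1)aD\big)=\frac1{1-\rho}+\frac1{D(1-\rho)^2}<K,
\]
whatever the others do. So an obedient mechanism recommends path $1$ to everyone. So does a $\frac12$-IIR mechanism, since $1+\frac1D+\frac12<K$. The claim follows, and it gives $C\ge\sum_t\rho^t(1-a)^t$, which tends to $\frac1{1-\rho}$ as $D\to\infty$.

On the other hand, $\opt(\mu(0))\le1+1/D$. For $t\ge1$, all paths were in state $L$ in slot $t-1$ with probability at least $1-NK/D$, and then $\opt(\mu(t))\le1/D+1/N$. Otherwise $\opt(\mu(t))\le K+1$. Lemma~\ref{lem:opt} gives $\limsup_{D\to\infty}C^*\le1+\frac\rho{N(1-\rho)}$. Dividing the two bounds completes the proof. \qed

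\section{Proof of Proposition \ref{prop:upper}}\label{app:upper}
Subtracting $c_L$ from all internal costs preserves \eqref{eq:standing} and obedience, and does not decrease $C/C^*$. So assume $c_L=0$ and write $D=c_H$. Then $\mu_L=aD<c_0<D$. Let $\theta=\min\{1,Nc_0/D\}$, so that
\begin{equation}\label{eq:theta}
\frac{1-\theta}\theta c_0\le\frac DN,\quad (1-\theta)c_0+\theta D\le\min\{D,mc_0\}.
\end{equation}

\emph{A fallback strategy.} The user starts on a stochastic path with the smallest prior mean $u=\min_{i\ge1}\mu_i(0)$. It keeps its path until it finds state $H$ there, which we call a \emph{breakdown}. In the next slot it begins a \emph{search}, with a new pointer drawn uniformly from $\{1,\dots,N\}$. In each search slot it tries the pointer's path with probability $\theta$, and takes path $0$ otherwise. A trial that finds $L$ ends the search, and the user keeps that path. A trial that finds $H$ advances the pointer cyclically by one.

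Let $Y$ be the expected discounted internal cost of this strategy. Congestion never exceeds $1$, so obedience, averaged over users, gives
\begin{equation}\label{eq:fallback}
C\le Y+\textstyle\sum_{t\ge0}\rho^t .
\end{equation}

\emph{Runs.} Call slot $t$ \emph{dark} if all stochastic paths are in state $H$. In any other slot define a \emph{target}: keep the target of slot $t-1$ if there is one and it is still in state $L$, and otherwise take the lowest-numbered path in state $L$. A \emph{loss} occurs in slot $t$ if slot $t-1$ had a target and it is now in state $H$. A \emph{run} is a maximal block of consecutive non-dark slots of one search with the same target.

Condition on the whole state process, which is independent of the user's coins. Suppose a run starts with the pointer $d\le N-1$ steps before its target. It contains at most $d+1$ trials, of which at most $d$ fail. By \eqref{eq:theta}, its expected internal cost is at most
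\[
dD+(d+1)D/N\le ND .
\]
In the first run of a search, $d$ is uniform on $\{0,\dots,N-1\}$, because all earlier trials of that search failed regardless of the pointer. For this run the bound improves to $\gamma D$, where $\gamma=\frac{N-1}2+\frac{N+1}{2N}\le N$.

\emph{Charging.} Charge each breakdown its own cost $D$, plus $\gamma D$ for the first run of the search that it starts. A run that is not the last of its search is followed at once by a search slot with a loss. Charge that slot $ND$ for the next run. These charges fall no later than the costs they cover, so they remain valid under discounting.

Only dark search slots remain. Such a slot either has a loss or follows a dark slot. By \eqref{eq:theta}, charging it $D$ in the first case and $mc_0$ in the second covers its expected cost. Thus $Y\le\sum_t\rho^t\E[\chi_t]$, where $\chi_t$ is the total charge to slot $t$.

Let $t\ge1$, and now condition only on the history through slot $t-1$. If slot $t-1$ was dark, no breakdown or loss can occur in slot $t$, so $\chi_t\le mc_0$. Otherwise a charge requires a loss if the user is searching, and a breakdown if it is not. The relevant event has probability $a$, and the charge is at most $mD$. In both cases the conditional mean of $\chi_t$ is at most $m\min_i\mu_i(t)$. Lemma~\ref{lem:static}(ii) gives
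\begin{equation}\label{eq:later}
1+\E[\chi_t]\le m\,\E[\opt(\mu(t))]\qquad(t\ge1).
\end{equation}

\emph{Slot $0$.} Here $\E[\chi_0]=(1+\gamma)u=\frac{m^2}{2N}u$. We claim that $m\,\opt(\mu(0))\ge1+\frac34Nu$. If $u\le c_0$, this follows from Lemma~\ref{lem:static}(ii). Otherwise $e=u-c_0\in(0,1)$ by \eqref{eq:standing}. A flow with mass $y$ on the stochastic paths costs at least
\[
c_0+ey+(1-y)^2+\frac{y^2}N\ge c_0+1-\frac{N(2-e)^2}{4m}.
\]
Multiplied by $m$, the right side is $1+mc_0+Ne(1-e/4)$, which proves the claim. Therefore
\[
1+\E[\chi_0]\le R\,\opt(\mu(0)),\qquad R=\max\Big\{m,\frac{2m^3}{3N^2}\Big\}.
\]
We have $R=m$ for $N\ge5$ and $R\le16/3$ for $N\le4$. Combining this with \eqref{eq:fallback}, \eqref{eq:later} and Lemma~\ref{lem:opt} gives $C\le RC^*$. \qed

\section{Proof of Proposition \ref{prop:exist}}\label{app:exist}
We combine a potential argument \cite{ms} with truncation of the horizon \cite{fl}. The platform publishes every report. A public history $h$ lists the paths visited and the states found, so there are finitely many histories of each length. Let $\nu(h)$ be the vector of expected internal costs given $h$.

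A \emph{rule} assigns to each $h$ a set $A(h)$ of stochastic paths that are unused in $w(\nu(h))$. The platform routes the mass of users by $w(\nu(h))$, and sends one user, freshly drawn by lottery, to each path of $A(h)$. A given user is drawn in the future with probability zero. Hence all users who follow from the next history $h'$ onward have the same continuation cost $V(h')$, namely the expected discounted sum of the levels $\lambda(\nu(\cdot))$. Define
\[
\Psi_h(A)=\sum_{i\in A}\big(\nu_i(h)-\lambda(\nu(h))\big)+\rho\,\E[V(h')\mid h,A].
\]
Suppose one user switches path, so that the set of visited zero-flow stochastic paths changes from $A$ to $A'$, possibly with $A'=A$. No path costs less than the level, so the user's cost rises by at least $\Psi_h(A')-\Psi_h(A)$.

Thus no one-slot deviation is profitable if $A(h)$ minimizes $\Psi_h$ at every $h$. Costs are bounded and discounted, so the mechanism is then obedient.

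For each finite horizon, backward induction produces such a rule. By a diagonal argument, a subsequence of these rules is eventually constant at each $h$. Along it, each $V(h)$ converges to its value under the limit rule, because of discounting. So the limit rule minimizes every $\Psi_h$. \qed

\section{Proof of Proposition \ref{prop:warm}}\label{app:warm}
Take $c_L=0$, $c_H=1$, $c_0=\delta$, $a=\delta(1-\delta)$, $b=\delta^2$ and $x_i(0)=1-\delta$. This is a warm-start instance. In every slot, each stochastic path is in state $L$ with probability $\delta$.

Let $y_t=1-f_0(t)$, and write $\langle X\rangle=(1-\rho)\sum_t\rho^t\E[X_t]$. If $n_t$ paths are in state $L$, the social cost of slot $t$ is at least $(1-y_t)^2+y_t-n_t$. Hence
\begin{equation}\label{eq:cost}
(1-\rho)C\ge1-\langle y\rangle+\langle y^2\rangle-N\delta .
\end{equation}
For an $\varepsilon$-IIR mechanism, comparison with path $0$ in each slot gives
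\begin{equation}\label{eq:dev}
(1-\rho)C\le\delta+1-\langle y\rangle+\varepsilon .
\end{equation}
For an anonymous obedient mechanism, the deviation of always taking path $0$ gives \eqref{eq:dev} with $\varepsilon=0$. Every obedient mechanism is $\frac{2\rho}{1-\rho}$-IIR, since all slot costs lie in $[0,2]$.

Together, \eqref{eq:cost} and \eqref{eq:dev} yield $\langle y\rangle^2\le\langle y^2\rangle\le m\delta+\varepsilon$. By \eqref{eq:cost}, $(1-\rho)C$ is at least the numerator of \eqref{eq:lb}. Sending $\frac1{2m}$ along each stochastic path costs at most $\delta+1-\frac N{4m}$ per slot, which is the denominator. \qed

\section{Proof of Lemma \ref{lem:bonus}}\label{app:bonus}
Let $\bar\mu=b\mu^{\bL}+(1-b)\mu^{\bH^i}$, with Wardrop flow $\bar w$ and level $\bar\lambda$. Note that $\mu_L<\bar\mu_i<\mu_H$. At $\sigma=0$, the unique minimizer of $\Phi$ is $\bar w$. By compactness, the total flow at either input tends to $\bar w$ as $\sigma\to0$, uniformly in $z$. Regrets are continuous in the flow, so it suffices to examine $\bar w$.

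Suppose $\kappa=0$ and $\bar w_i=0$. Then $\bar\lambda$ and $\lambda^\circ$ both solve $\sum_{k\ne i}(\lambda-\bar\mu_k)^+=1$. So $\bar\lambda=\lambda^\circ=\mu_H>\bar\mu_i$, contradicting $\bar w_i=0$. The other stochastic paths have the smallest forecast $\mu_L$, so they too are used. This proves (iii).

At input $\bL$, every path $k\ne i$ costs at least $\bar\lambda$, while path $i$ costs
\[
\mu_L+\bar w_i=\max\{\mu_L,\ \bar\lambda-(\bar\mu_i-\mu_L)\}<\bar\lambda .
\]
So path $i$ has zero regret and all others have positive regret. At input $\bH^i$, Lemma~\ref{lem:static}(i) shows that path $i$ has regret at least $\kappa+\bar w_i>0$. Both inputs have positive probability, which proves (i).

It remains to treat $M(\bH^i)$ at input $\bH^i$. If $N\ge2$, these paths cost $\bar\lambda$ and no path costs less. If $N=1$, then $M(\bH^1)=\{0\}$, and path $0$ has zero regret because the only other path has positive regret. This proves (ii). \qed

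\section{Proof of Theorem \ref{thm:warm}}\label{app:main}
Suppose first that $\kappa<0$. A path whose input state is $L$ has the smallest forecast and is used. If its input state is $H$, the level is at least $\lambda^\circ>\mu_H$, so it is used again. With the warm start, the platform thus always knows the forecast. Every recommendation has zero regret, and $C=W$.

Now let $\kappa\ge0$. Take $\sigma<\frac1{m+1}$, small enough for Lemma~\ref{lem:bonus}.

\emph{1) Every stochastic path is always observed.} Let $\kappa>0$. Put $P=\{1,\dots,N\}$ if $N\ge2$, and $P=\{0,1\}$ if $N=1$. We show by induction that every path in $P$ carries a positive mass of scouts. The warm start gives this in slot $0$.

In a regular slot, a scout coming from $j\in P\setminus\{k\}$ may probe the stochastic path $k$, since an input with $s_k=L$ is possible for it. When $N=1$, a scout coming from path $0$ may also probe path $0$. In a bonus slot for $i$, both inputs are possible for a scout coming from $j\in P\setminus\{i\}$. It may therefore probe any path in $\{i\}\cup M(\bH^i)=P$.

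Let $\kappa=0$. Bonus slots are covered by Lemma~\ref{lem:bonus}(iii). In regular slots, the paths with input state $L$ are used, and at input $\bH^i$ the group uses path $i$. If two or more input states are $H$, then $\sum_k(\lambda^\circ-\mu^s_k)^+<1$. The level then exceeds $\lambda^\circ=\mu_H$, so all paths are used.

The platform thus learns every input from positive flows. Hence SBR is well defined and anonymous.

\emph{2) What users know.} The flows and messages of slots up to $t-1$ depend on the states only through $s(0),\dots,s(t-2)$, and Step~4 has made these public. Beyond its transition law, a user entering slot $t$ therefore knows about $s(t-1)$ only the state of its own last path. For $t=1$, the prior replaces the transition law.

A bonus slot for $i$ reveals that the other stochastic paths were in state $L$. By independence, a user who has not just traveled path $i$ assigns probability $b$ to $\bL$ and $1-b$ to $\bH^i$. Unless it gets a message that depends on the input, it can do no better than the least expected regret of a path. We denote this quantity by $\hat\beta\in[\beta,B]$. It is determined by the inputs and slot types up to the preceding slot.

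A regular slot with input $\bH^i$ is followed by a bonus slot with probability $\eta q$, where $q=(1-a)^{N-1}$.

\emph{3) Users other than scouts obey.} Join each bonus slot to the preceding regular slot to form a \emph{block}. Every other slot is a block by itself. Condition on everything up to the user's first decision in a block, including that slot's input. If the input is $\bH^i$, the user either takes path $i$ or enters any ensuing bonus slot uninformed. Whatever it did earlier, its expected discounted regret in the block is at least
\begin{equation}\label{eq:block}
\min\{r_t(i),\ \rho\eta q\hat\beta\}.
\end{equation}
In other blocks, including slot $0$, the lower bound is $0$ and following attains it. We check that following also attains \eqref{eq:block}.

If $\kappa>0$, choose $\eta\le\kappa/B$. Lemma~\ref{lem:static}(i) gives $r_t(i)\ge\kappa\ge\rho\eta q\hat\beta$. A user who follows has zero regret in the regular slot, so it is not on path $i$. Its expected regret in a bonus slot is $\hat\beta$. It thus attains \eqref{eq:block}.

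If $\kappa=0$, then $\lambda^\circ-\sigma\le\lambda'<\lambda^\circ$ at input $\bH^i$. So only the group takes path $i$, with regret $r=\mu_H+\sigma-\lambda'\in(\sigma,2\sigma]$. Here $r$ and $\hat\beta$ depend only on $\sigma$ and the instance. Set
\[
\eta=\frac r{\rho q\hat\beta}\le\frac{2\sigma}{\rho q\beta},
\]
which makes the two terms of \eqref{eq:block} equal. In a bonus slot the group has zero regret, by the first-order conditions for $z$. So users inside and outside the group attain \eqref{eq:block}.

Following therefore minimizes regret in every block at once. It also remains optimal from a bonus slot onward, since the recommendation there is a best response in that slot and later blocks attain their lower bounds.

\emph{4) Scouts obey.} Let $\kappa>0$, and fix $\eta$ as above. Let $p>0$ be the smallest of the initial and transition probabilities of the chain $s(t)$.

In a regular slot,
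\[
\lambda'\ge\min_k\mu^s_k+\frac{1-\sigma}m>\min_k\mu^s_k+\sigma .
\]
So $g$ uses every path in $M(s)$, and a recommendation that is not a probe has zero regret. In a bonus slot, such a recommendation has regret $o(1)$ as $\sigma\to0$, by Lemma~\ref{lem:bonus}(ii).

Condition on a scout's history and the slot type. By part 2 and $\eta<\frac12$, each possible input has probability at least $p/2$. Any path that can be recommended lies in $G(s)$ for some possible input $s$. It is therefore recommended without a probe with probability at least $\frac p2\cdot\frac{1-\sigma}N\ge\frac p{4N}$. A probe has probability $\sigma$. Given any recommendation, the expected regret of following it is thus at most
\[
\zeta_\sigma=4NB\sigma/p+o(1),
\]
uniformly over histories. Following forever has expected discounted regret at most $\zeta_\sigma/(1-\rho)$.

Suppose the scout disobeys for the first time in slot $t\ge0$. With conditional probability at least $p/2$, slot $t+1$ is regular with input $\bH^1$. The scout now gets no private messages, so \eqref{eq:block} applies to it. Whatever it does, its expected discounted regret from slot $t$ on is at least
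\[
\Delta=\rho^2pq\eta\beta/2>0 .
\]
Since $\Delta$ does not depend on $\sigma$, we may choose $\sigma$ with $\zeta_\sigma<(1-\rho)\Delta$. Conditioning on the time of the first deviation then shows that no strategy improves on following.

SBR is therefore obedient. It is also $\varepsilon$-IIR for small $\sigma$. The one-slot gain from deviating is at most $\zeta_\sigma$ for scouts, at most $2\sigma$ for the group when $\kappa=0$, and zero for everyone else.

\emph{5) Cost.} Slot $0$ costs $\lambda(\mu(0))$. In a regular slot, users outside the group take a cheapest path, which costs at most $\lambda(\mu(t))$ by Lemma~\ref{lem:static}(i). Each slot is a bonus slot with probability at most $\eta$, and no trip costs more than $B$. Hence
\[
C\le W+\frac{(\sigma+\eta)B}{1-\rho}.
\]
If $\kappa>0$, choose $\eta$ small and then $\sigma$ small. If $\kappa=0$, then $\eta\to0$ with $\sigma$. In both cases we obtain $C\le W+\varepsilon$.

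The inequality in Lemma~\ref{lem:opt} is strict. So for small $\varepsilon$, and whatever the sign of $\kappa$, SBR has $C\le\big(1+\frac N{3N+4}\big)C^*$. Proposition~\ref{prop:warm} gives the matching lower bound as $\delta,\rho\to0$. For anonymous mechanisms it does so as $\delta\to0$ with $\rho$ fixed. \qed

\end{document}
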